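\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\setlist[itemize]{label=$\vartriangleright$}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Descending a Narrow Ridge:\\ Oracle Complexity of Constrained Convex Optimization\\ under $(L_0,L_1)$-Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $L_1R\ge1$ and $\varepsilon\le L_0R^2$. Without constraints, a convex $(L_0,L_1)$-smooth function can be minimized to accuracy $\varepsilon$ from distance $R$ in $O\bigl(\sqrt{L_0R^2/\varepsilon}+L_1R\bigr)$ oracle calls. We show that this guarantee does not extend to constrained problems. Suppose that the smoothness inequality holds on a known convex feasible set and that the gradient at a solution has norm at most $L_0/L_1$. In the worst case over feasible sets and dimensions, the complexity $N$ of deterministic first-order methods with feasible queries satisfies $1+N=\Theta\bigl(\sqrt{L_0R^2/\varepsilon}+(L_1R)^{3/2}\bigr)$. With a known bound $\Delta\ge4\varepsilon$ on the initial optimality gap, the second term becomes $L_1R\sqrt{\min\{L_1R,\log(\Delta/\varepsilon)\}}$. The lower bound for this term holds for randomized methods too, on a polytope of dimension polynomial in $L_1R$, with zero gradient at the solution. If the function is smooth on the whole space, the gap is unrestricted and the queries remain feasible, the sharp second term for deterministic methods is $L_1R\sqrt{\log(2+L_1R)}$. A single linear constraint already forces it.
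\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the problem
\[
 f(x)\to\min_{x\in Q},
\]
in which the closed convex set $Q\subset\R^d$ is given explicitly and the convex function $f$ is accessed through a first-order oracle. The method starts from a feasible point at distance at most $R$ from a solution $x^\ast$. The function is $(L_0,L_1)$-smooth \citep{zhang} on $Q$, which in the twice differentiable case means
\[
 0\preceq\nabla^2f(x)\preceq\bigl(L_0+L_1\norm{\nabla f(x)}\bigr)I,\qquad x\in Q .
\]

For $L_1=0$ a constraint does not change the order of the complexity. Accelerated projection methods use $f$ only on $Q$ and need $O(1+\sqrt{L_0R^2/\varepsilon})$ calls on every feasible set \citep{gasnikov}. For $L_1>0$ and $Q=\R^d$, \citet{partI} found that the large gradients far from the solution cost a further $L_1R$ calls, up to logarithms. It is natural to expect the same answer with constraints.

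There is an obstacle, however. Their upper bound rests on an inequality at the minimizer \citep[Lemma~3.2]{partI}, obtained by evaluating $f$ on the ray from $x^\ast$ in the direction $\nabla f(y)$, where $y$ is the query point. When $Q$ is narrow near $x^\ast$, this ray leaves $Q$. Is that a limitation of one proof, or is the constrained problem harder? We show that it is polynomially harder, and we find its complexity up to absolute constants.

\paragraph{Notation.} Norms are Euclidean, $\Pi_Q$ is the projection onto $Q$, $B(x,r)$ is a closed ball, and $f^\ast=\min_Qf$. The goal is a point $\hat x\in Q$ with $f(\hat x)-f^\ast\le\varepsilon$. A known bound on the initial optimality gap is denoted by $\Delta$, and $\Delta=\infty$ means that no bound is imposed. Throughout we assume
\begin{equation}\label{eq:standing}
 L_1R\ge1,\qquad 0<\varepsilon\le L_0R^2,\qquad 4\varepsilon\le\Delta\le\infty ,
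\end{equation}
and write
\[
 q=L_1R,\qquad T=\min\Bigl\{q,\ \log\frac\Delta\varepsilon\Bigr\},\qquad \Lambda(x)=L_0+L_1\norm{\nabla f(x)} .
\]
Thus $1\le T\le q$. We make no attempt to optimize absolute constants.

\paragraph{Main result.} Suppose that $L_1\norm{\nabla f(x^\ast)}\le L_0$, as is automatic without constraints. Let $N$ be the optimal number of calls for deterministic methods with feasible queries, in the worst case over $f$, $Q$ and $d$. When only the radius is known,
\[
 1+N=\Theta\Bigl(\sqrt{\frac{L_0R^2}\varepsilon}+(L_1R)^{3/2}\Bigr)
\]
(Theorem~\ref{thm:main}). In the hard problems $\nabla f(x^\ast)=0$, so the difficulty does not come from a large Lagrange multiplier. The feasible set is one polytope, known in advance. The term $(L_1R)^{3/2}$ remains necessary for randomized methods (Theorem~\ref{thm:lower}). It also remains necessary if the method may query a suitable convex, possibly nonsmooth, extension of $f$ anywhere in space (Remark~\ref{rem:outside}).

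\paragraph{Bounded initial optimality gap.} For general $\Delta$ the sharp second term is $L_1R\sqrt T$. At $\Delta=4\varepsilon$ this is of order $L_1R$, whereas the unconstrained term is $(L_1R)^{2/3}$ up to logarithms. Both exponents found by \citet{partI} are therefore multiplied by $3/2$.

\paragraph{Smoothness on the whole space.} If $f$ is $(L_0,L_1)$-smooth on $\R^d$, the queries stay in $Q$ and $\Delta=\infty$, the sharp second term for deterministic methods is $L_1R\sqrt{\log(2+L_1R)}$ (Theorem~\ref{thm:global}). Smoothness at points that are never queried thus saves a polynomial factor. It still does not restore the unconstrained bound, even when $Q$ is a half-space.

\paragraph{Upper and lower bounds.} The hard polytope is essentially the set of unit flows from the root of a tree to its leaves, and the solution is the flow along a hidden path. A flow cannot increase along a path. We exploit this monotonicity by building a chain from averages of the flow over all segments of the hidden path. On the polytope, and only there, we prove that the slope of the chain is at most half of its value. This allows the values to range over a factor $e^{\Omega(L_1R)}$. One additional variable converts a large value into a large gradient that points out of the feasible set when followed downhill. Such a gradient permits high curvature and gives no progress. The matching upper bounds come from a projected accelerated method with damped steps.

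\paragraph{Related work.} Convex problems under generalized smoothness were studied by \citet{li}, \citet{gorbunov}, \citet{vankov} and \citet{tyurin}, and mirror descent by \citet{yu}. Minimization over a convex set is listed as an open direction for finite sums by \citet{partII}. For Lipschitz gradients, \citet{drori} showed that standard inequalities can fail when the domain is a proper convex subset.

Several of our tools are borrowed. Smoothing a maximum of affine functions to prove a lower bound follows \citet{nemirovski} and \citet{guzman}, and geometrically decreasing slopes appear in \citet{partI}. Large gradients that permit curvature without giving progress are used by \citet{partII}, where they cancel between components of a sum. Momentum damping is due to \citet{carmon}. Our method is a projected modification of the damped method of \citet[Algorithm~2]{partIV}, with a different way of counting the damped steps.

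\paragraph{Comparison with known results.} The unconstrained bound has been sharpened since it first appeared. \citet{lobanov} removed the logarithm from the upper bound. \citet[Theorem~2.6]{partIV} state the two-sided bound $\Theta(1+\sqrt{L_0R^2/\varepsilon}+L_1R)$ for randomized methods and $4\varepsilon\le L_0R^2$. Both of our radius-only lower bounds grow strictly faster in $L_1R$ (Table~\ref{tab:results}). We know of no earlier separation between the constrained and unconstrained complexities of this convex class.

\paragraph{Organization.} The problem classes are introduced in Section~\ref{sec:setting}. Sections~\ref{sec:upper} and~\ref{sec:lower} establish the two sides of the main result, and Section~\ref{sec:conclusion} discusses what remains open. Three auxiliary lemmas are proved in Appendix~\ref{app:tools}. Appendix~\ref{app:global} treats functions that are smooth on the whole space.

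\begin{table}[ht]
\centering\small
\caption{The term added to $\sqrt{L_0R^2/\varepsilon}$ in the deterministic complexity. The last two columns assume feasible queries, \eqref{eq:standing} and~\eqref{eq:solution}.}
\label{tab:results}
\begin{tabular}{@{}lccc@{}}
\toprule
 & No constraints & Smooth on $\R^d$ & Smooth on $Q$\\
Initial gap & (known) & (Theorem~\ref{thm:global}) & (Theorem~\ref{thm:main})\\
\midrule
unrestricted & $\Theta(L_1R)$ & $\Theta\bigl(L_1R\sqrt{\log(2+L_1R)}\bigr)$ & $\Theta\bigl((L_1R)^{3/2}\bigr)$\\[1mm]
at most $4\varepsilon$ & $\widetilde\Theta\bigl((L_1R)^{2/3}\bigr)$ & not determined here & $\Theta(L_1R)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem setting}\label{sec:setting}

Every feasible set below is closed and convex, has nonempty interior, and contains the starting point $x^0=0$.

\begin{definition}[Function class]
The class $\F_{L_0,L_1}(Q)$ consists of the convex functions $f:Q\to\R$, continuously differentiable up to the boundary, for which
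\begin{equation}\label{eq:class}
 \norm{\nabla f(x)-\nabla f(y)}\le\Bigl(\sup_{u\in[x,y]}\Lambda(u)\Bigr)\norm{x-y},\qquad x,y\in Q .
\end{equation}
\end{definition}

For $Q=\R^d$ this is the class of \citet{partI}. A \emph{problem} is a pair $(Q,f)$ such that $f$ has a minimizer $x^\ast$ over $Q$ with
\begin{equation}\label{eq:solution}
 \norm{x^\ast}\le R,\qquad L_1\norm{\nabla f(x^\ast)}\le L_0 .
\end{equation}
The second condition says that $\Lambda(x^\ast)\le2L_0$, so that $L_0$ keeps its meaning as the scale of the curvature at the solution. It can always be met by increasing $L_0$. We study two classes.
\begin{itemize}
\item $\mathcal C_\Delta$ contains the problems with $f\in\F_{L_0,L_1}(Q)$ and $f(0)-f^\ast\le\Delta$. The \emph{radius-only class} is $\mathcal C_\infty$.
\item $\mathcal G$ contains the problems with $f\in\F_{L_0,L_1}(\R^d)$. It is a subclass of $\mathcal C_\infty$.
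\end{itemize}
A method knows $Q$ and the parameters of the class. A query $z\in Q$ is answered by $(f(z),\nabla f(z))$. The queries and the output $\hat x\in Q$ are arbitrary functions of the earlier answers. The \emph{oracle complexity} $\N(\mathcal C)$ is the least $N$ such that, for every $Q$ in every dimension, some deterministic method with at most $N$ calls guarantees $f(\hat x)-f^\ast\le\varepsilon$ whenever $(Q,f)\in\mathcal C$.

\section{Upper bound}\label{sec:upper}

In this section $(Q,f)\in\mathcal C_\Delta$. The method plans an accelerated step and shortens it if the observed gradient is too large. A full step increases the accumulated weight, and a shortened step decreases a potential. The bound follows by balancing the numbers of steps of the two kinds.

\subsection{Inequalities on the feasible set}

The next two lemmas are proved in Appendix~\ref{app:tools}. The first is standard; see \citet[Lemma~2.5]{vankov}.

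\begin{lemma}[Descent lemma]\label{lem:descent}
For $y,z\in Q$ we have $\Lambda(z)\le\Lambda(y)e^{L_1\norm{z-y}}$ and
\[
 f(z)\le f(y)+\ip{\nabla f(y)}{z-y}+\tfrac12\Lambda(y)e^{L_1\norm{z-y}}\norm{z-y}^2 .
\]
\end{lemma}

\begin{lemma}[Inequality at a constrained minimizer]\label{lem:anchor}
If $y\in Q$ and $\Lambda(y)\ge8L_0$, then
\[
 \ip{\nabla f(y)}{y-x^\ast}\ge\frac{\Lambda(y)}{L_1^2} .
\]
\end{lemma}

Under smoothness on $\R^d$, the right-hand side gains a factor of order $\log(\Lambda(y)/L_0)$ (Lemma~\ref{lem:anchor-global}). This factor can be of order $L_1R$, and it accounts for the difference between $\mathcal C_\infty$ and $\mathcal G$.

\subsection{Projected method with damped steps}

Algorithm~\ref{alg:main} takes as input a function $\vartheta$ with values in $(0,1]$. It makes one oracle call per iteration and does not use function values.

\begin{algorithm}[ht]
\caption{Projected accelerated method with damping}\label{alg:main}
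\begin{algorithmic}[1]
\State $x=v=0$, \ $A=A_0=\max\bigl\{R^2/(2\Delta),\ e^{-q}/(4L_0)\bigr\}$
\While{$A<R^2/\varepsilon$}
 \State $\theta=\min\bigl\{\vartheta(A),\ 1/(4\sqrt{L_0A})\bigr\}$
 \State $y=(1-\theta)x+\theta v$, query $g=\nabla f(y)$
 \State $a=\min\bigl\{\theta A,\ 1/(2\theta\Lambda(y))\bigr\}$
 \State $v^+=\Pi_Q(v-ag)$, \ $z=(1-\theta)x+\theta v^+$, \ $A^+=A+a/2$
 \State $x^+=\dfrac1{A^+}\Bigl[\Bigl(A-\dfrac{a(1-\theta)}\theta\Bigr)x+\Bigl(\dfrac a\theta-\dfrac a2\Bigr)z\Bigr]$
 \State $(x,v,A)\gets(x^+,v^+,A^+)$
\EndWhile
\State \Return $x$
\end{algorithmic}
\end{algorithm}

Since $a\le\theta A$ and $\theta\le1$, the point $x^+$ is a convex combination of $x$ and $z$. Hence all points are feasible. Call an iteration \emph{full} if $a=\theta A$ and \emph{damped} otherwise. In a damped iteration
\begin{equation}\label{eq:damped}
 a=\frac1{2\theta\Lambda(y)},\qquad \Lambda(y)>\frac1{2\theta^2A}\ge8L_0 .
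\end{equation}

\begin{lemma}[Potential]\label{lem:potential}
The quantity $V=A(f(x)-f^\ast)+\frac12\norm{v-x^\ast}^2$ is initially at most $R^2$ and never increases. In a damped iteration
\begin{equation}\label{eq:drop}
 V-V^+\ge\frac{\ip g{y-x^\ast}}{8\theta\Lambda(y)}\ge\frac1{8\theta L_1^2} .
\end{equation}
\end{lemma}

\begin{proof}
Subtract a constant so that $f^\ast=0$.
\begin{itemize}
\item \emph{Initial value.} By Lemma~\ref{lem:descent} and~\eqref{eq:solution},
\[
 f(0)\le L_0R/L_1+L_0R^2e^q\le2L_0R^2e^q .
\]
Also $f(0)\le\Delta$. Therefore $A_0f(0)\le R^2/2$.
\item \emph{Projected step.} We have $z-y=\theta(v^+-v)$, and so
\begin{equation}\label{eq:short}
 L_1\norm{z-y}\le\theta aL_1\norm g\le\tfrac12 .
\end{equation}
Put $\delta=\frac12\norm{v-x^\ast}^2-\frac12\norm{v^+-x^\ast}^2$. Lemma~\ref{lem:descent} and the bound $e^{1/2}a\theta\Lambda(y)\le1$ give the first inequality below. The optimality condition for the projection gives the second:
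\[
 \frac a\theta\bigl(f(z)-f(y)\bigr)\le a\ip g{v^+-v}+\frac12\norm{v^+-v}^2\le\delta-a\ip g{v-x^\ast} .
\]
\item \emph{Coupling.} By convexity,
\[
 \ip g{v-y}=\frac{1-\theta}\theta\ip g{y-x}\ge\frac{1-\theta}\theta\bigl(f(y)-f(x)\bigr).
\]
With $D=\ip g{y-x^\ast}-f(y)\ge0$ it follows that
\[
 \frac a\theta f(z)-\frac{a(1-\theta)}\theta f(x)\le\delta-aD .
\]
Applying convexity at $x^+$, we obtain
\[
 V-V^+\ge aD+\frac a2f(z)\ge\frac a2\bigl(D+f(z)\bigr)\ge0 .
\]
\item \emph{Damped iteration.} Convexity and~\eqref{eq:short} give $f(z)\ge f(y)-\Lambda(y)/(2L_1^2)$. By~\eqref{eq:damped}, Lemma~\ref{lem:anchor} applies, so
\[
 D+f(z)\ge\ip g{y-x^\ast}-\frac{\Lambda(y)}{2L_1^2}\ge\frac12\ip g{y-x^\ast}\ge\frac{\Lambda(y)}{2L_1^2} .
\]
Substituting the value of $a$ proves~\eqref{eq:drop}.\qedhere
\end{itemize}
\end{proof}

\subsection{Final bound}

\begin{theorem}[Upper bound]\label{thm:upper}
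Under~\eqref{eq:standing}, Algorithm~\ref{alg:main} with $\vartheta\equiv\sqrt T/q$ solves every problem of $\mathcal C_\Delta$ in at most
\[
 20\sqrt{\frac{L_0R^2}\varepsilon}+14\,L_1R\sqrt T+2
\]
oracle calls.
\end{theorem}

\begin{proof}
On termination $f(x)-f^\ast\le R^2/A\le\varepsilon$. We count three groups of iterations. A full iteration multiplies $A$ by $1+\theta/2$, and for $0<\theta\le1$
\begin{equation}\label{eq:elementary}
 \sqrt{1+\theta/2}\ge1+\theta/5,\qquad\log(1+\theta/2)\ge\theta/3 .
\end{equation}
\begin{itemize}
\item \emph{Full iterations with $\theta<\vartheta$.} Each increases $\sqrt A$ by at least $1/(20\sqrt{L_0})$. There are at most $1+20\sqrt{L_0R^2/\varepsilon}$ of them.
\item \emph{Full iterations with $\theta=\vartheta$.} At the start of such an iteration, $A\le q^2/(16L_0)$ and $A<R^2/\varepsilon$. Hence
\[
 \frac A{A_0}\le\min\Bigl\{\frac{q^2e^q}4,\ \frac{2\Delta}\varepsilon\Bigr\}\le e^{2T} .
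\]
There are at most $1+6T/\vartheta=1+6q\sqrt T$ of them.
\item \emph{Damped iterations.} By Lemma~\ref{lem:potential} there are at most $8\vartheta q^2=8q\sqrt T$ of them.\qedhere
\end{itemize}
\end{proof}

\section{Lower bound}\label{sec:lower}

\paragraph{Oracle model.} In this section the method may also use a random seed independent of the problem. Since it knows $Q$, we cannot hide the solution by rotating the feasible set together with the function. Instead we fix one polytope with many vertices and place the solution at a random vertex.

Subsection~\ref{sec:majorants} gives a test for membership in the class. Subsections~\ref{sec:tree} and~\ref{sec:chain} construct the polytope and the function, and Subsection~\ref{sec:main} chooses their parameters.

\subsection{Smooth majorants}\label{sec:majorants}

A \emph{majorant of $F$ at $z$} is a $C^2$ function $M$, defined near $z$, with $M\ge F$ and $M(z)=F(z)$. If a convex function has a majorant at $z$, then every subgradient at $z$ equals $\nabla M(z)$, so the function is differentiable there. We call $M$ a \emph{$K$-majorant} if
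\[
 \norm{\nabla M(z)}\le KM(z),\qquad\nabla^2M(z)\preceq K\norm{\nabla M(z)}\,I .
\]
Let $\chi$ be the $C^2$ function that vanishes on $(-\infty,1]$ and has $\chi''(r)=\max\{0,1-|r-2|\}$. It is convex and nondecreasing, and $r-2\le\chi(r)\le r$ for $r\ge0$.

\begin{lemma}[Membership in the class]\label{lem:member}
Let $S\ni0$ be a closed convex set with nonempty interior. Let $F\ge0$ be convex on an open convex set containing $S$ and have a $K$-majorant at every point of $S$. Suppose that $z^\ast\in S$, $F(z^\ast)\le1$, $K\norm{z^\ast}\le q$ and $E\ge9q^2$. Then
\begin{equation}\label{eq:rescale}
 f(z)=\frac\varepsilon E\,\chi\Bigl(F\Bigl(\frac{L_1z}K\Bigr)\Bigr)
\end{equation}
belongs to $\F_{L_0,L_1}((K/L_1)S)$. It has a minimizer of norm at most $R$ at which $f=0$ and $\nabla f=0$, namely $(K/L_1)z^\ast$. Moreover, $f(0)\le\varepsilon F(0)/E$, and $f(z)>\varepsilon$ whenever $F(L_1z/K)>E+2$.
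\end{lemma}

The proof is in Appendix~\ref{app:tools}.

\subsection{Polytope of flows in a tree}\label{sec:tree}

Fix $\sigma\ge1200$ and put
\begin{equation}\label{eq:params}
 \beta=\frac{75}{\sigma^2},\qquad\gamma=\frac{8\beta}\sigma=\frac{600}{\sigma^3},\qquad\zeta=\frac\gamma8 .
\end{equation}
Note that $2\gamma\le\sigma^{-2}$. Fix also a positive integer $n$ with
\begin{equation}\label{eq:length}
 \gamma\sqrt n\le\tfrac12 ,
\end{equation}
and set
\[
 b=\lceil10n\sigma^2\rceil,\qquad\eta=\frac\zeta n,\qquad d=n+\bigl\lceil2\eta^{-2}\log(8b^n)\bigr\rceil .
\]
The nodes of the tree are the words of length at most $n$ in an alphabet of $b$ letters. The prefix of length $k$ of a word $s$ is written $s|k$.

\paragraph{Vectors.} To each nonempty word $\omega$ we assign a unit vector $u_\omega\in\R^d$ so that $|\ip{u_\omega}{u_{\omega'}}|\le\eta$ for distinct words, and $\ip{u_\omega}{u_{\omega'}}=0$ when $\omega'$ is a proper prefix of $\omega$.

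Such vectors can be chosen one at a time, in order of increasing length. Draw $u_\omega$ uniformly from the unit sphere of the subspace orthogonal to the vectors of its proper prefixes. Its inner product with a fixed unit vector exceeds $\eta$ in absolute value with probability at most $2e^{-(d-n)\eta^2/2}$ \citep[Lemma~2.2]{ball}. There are at most $2b^n$ earlier vectors, so the draw succeeds with probability at least $1/2$. We fix one such system, and the method may know it.

\paragraph{Feasible set.} For a word $s$ of length $n$, let $c_s=\sigma\sum_{k=1}^nu_{s|k}$, so that $\norm{c_s}=\sigma\sqrt n$. Define
\[
 P=\operatorname{conv}\bigl(\{c_s\}_s\cup\{\pm\sigma\eta e_1,\dots,\pm\sigma\eta e_d\}\bigr),\qquad Q=P\times[0,\tfrac12],
\]
where $e_i$ are the standard basis vectors. The small vertices ensure that the origin is an interior point of $P$. For a given word $s$ of length $n$, write
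\[
 \xi_k(x)=\frac{\ip{u_{s|k}}x}\sigma,\qquad k=1,\dots,n .
\]

\begin{lemma}[Flows]\label{lem:flow}
Let $x\in P$.
\begin{enumerate}
\item[(a)] For every $s$ and $k\le l$, we have $-\zeta\le\xi_l(x)\le\xi_k(x)+2\zeta$.
\item[(b)] Once $s|(k-1)$ is fixed, at most $\sigma^2$ choices of the $k$-th letter give $\xi_k(x)\ge2\sigma^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x$ as a convex combination of the points defining $P$. Let $\pi_\omega$ be the total weight of those $c_{s'}$ for which $s'$ begins with $\omega$. The function $\ip{u_\omega}\cdot/\sigma$ equals $1$ at these points. At all the other defining points its absolute value is at most $n\eta=\zeta$. Hence $|\xi_k(x)-\pi_{s|k}|\le\zeta$.

The numbers $\pi_{s|k}$ are nonnegative and nonincreasing in $k$, which gives~(a). In~(b), each such letter has $\pi_{s|k}\ge\sigma^{-2}$, and these weights sum to at most one.
\end{proof}

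\subsection{Chain of averages}\label{sec:chain}

Fix a word $s$ of length $n$. For $1\le i\le j\le n$, define the affine functions and the weights
\begin{equation}\label{eq:links}
 \lambda_{ij}(x)=\frac12+\gamma\sqrt{j-i+1}-\frac{\xi_i(x)+\dots+\xi_j(x)}{j-i+1},\qquad G_j=\frac\sigma2(1+\beta)^{n-j} .
\end{equation}
The functions $G_j\lambda_{ij}$ are the \emph{links}. For $k=1,\dots,n$, $x\in\R^d$ and $t<1$, put
\begin{equation}\label{eq:F}
 m_k(x)=\max\Bigl\{1,\ \max_{i\le j\le k}G_j\lambda_{ij}(x)\Bigr\},\qquad
 F_k(x,t)=\min_{\norm h^2<1-t}\frac{m_k(x-h)^{10}}{1-t-\norm h^2} .
\end{equation}
Write $m=m_n$ and $F=F_n$. The function $F_k$ depends on $s$ only through $s|k$, and $F_k\le F$.

The minimum in~\eqref{eq:F} is attained because $m_k\ge1$. On $r,D>0$ the function $r^2/D$ is convex, increasing in $r$ and decreasing in $D$. Since $m_k^5$ is convex and the denominator is concave, the fraction is jointly convex in $(x,t,h)$. Thus $F_k$ is convex. Freezing the optimal point $x-h$ gives a majorant, so $F_k$ is differentiable.

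The next lemma contains the main idea. If a link attains the maximum, it must beat the link that is one step longer. That link has a smaller weight. On $P$, however, its average flow is essentially no larger, and its constant term is larger. The first link can therefore win only if its value is large compared with its slope.

\begin{lemma}[Slope and value]\label{lem:slope}
If $x\in P$, then $m(x-h)\ge(1-\norm h/2)\,m(x)$ for all $h\in\R^d$.
\end{lemma}

\begin{proof}
It suffices to show that an affine function attaining the maximum $m(x)$ has slope at most $m(x)/2$. This is clear for the constant $1$. A link $G_j\lambda_{ij}$ of length $r=j-i+1$ has slope $G_j/(\sigma\sqrt r)$, since the vectors $u_{s|k}$ are orthonormal. For $j=n$ this is at most $1/2\le m(x)/2$.

Let $j<n$. By Lemma~\ref{lem:flow}(a), including $\xi_{j+1}(x)$ raises the average in~\eqref{eq:links} by at most $2\zeta/(r+1)\le\zeta/\sqrt r$. Since $\sqrt{r+1}-\sqrt r\ge2/(5\sqrt r)$,
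\[
 \lambda_{i,j+1}(x)-\lambda_{ij}(x)\ge\frac{2\gamma/5-\zeta}{\sqrt r}\ge\frac\gamma{4\sqrt r} .
\]
Maximality of the link gives $(1+\beta)\lambda_{ij}(x)\ge\lambda_{i,j+1}(x)$. Therefore
\[
 m(x)=G_j\lambda_{ij}(x)\ge\frac{G_j\gamma}{4\beta\sqrt r}=\frac{2G_j}{\sigma\sqrt r} .\qedhere
\]
\end{proof}

\begin{lemma}[Smoothness on the polytope]\label{lem:smooth}
The function $F$ has a $2^{14}$-majorant at every point of $Q$.
\end{lemma}

\begin{proof}
Let $h$ be optimal at $(x,t)\in Q$. Put $x'=x-h$ and $D=1-t-\norm h^2\le1$. Since $\norm h<1$, Lemma~\ref{lem:slope} and comparison with $h=0$ give
\[
 \frac{2^{-10}m(x)^{10}}D\le F(x,t)\le2m(x)^{10} .
\]
Hence $D\ge2^{-11}$. Take the majorant
\[
 M(\tilde x,\tilde t)=\frac{m(x')^{10}}{1-\tilde t-\norm{\tilde x-x'}^2} .
\]
Let $w=(2h,1)$, so that $1\le\norm w\le\sqrt5$. At the point $(x,t)$,
\[
 \nabla M=\frac MD\,w,\qquad
 \nabla^2M\preceq\frac{2M}{D^2}ww^\top+\frac{2M}DI\preceq\frac7D\norm{\nabla M}\,I .
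\]
Both required inequalities follow from $7/D\le2^{14}$.
\end{proof}

\begin{lemma}[Chain]\label{lem:chain}
If $(x,t)\in Q$ and $\xi_k(x)\le4\sigma^{-2}$, then
\[
 F(x,t)=F_k(x,t)\ge G_k^{10}\Bigl(\frac12-\frac{24}{\sigma^2}\Bigr)^{10} .
\]
\end{lemma}

\begin{proof}
Let $h$ be optimal for $F_k(x,t)$. Put $x'=x-h$ and $D=1-t-\norm h^2\le1$. We show that the omitted links do not change the maximum at $x'$.
\begin{itemize}
\item \emph{Optimality condition.} For every $\tilde h\in\R^d$,
\[
 m_k(x-\tilde h)^{10}+F_k(x,t)\norm{\tilde h}^2\ge(1-t)F_k(x,t),
\]
with equality at $\tilde h=h$. The left-hand side is convex in $\tilde h$, and $F_k(x,t)=m_k(x')^{10}/D$. Hence
\begin{equation}\label{eq:h}
 h=\frac{5D}{m_k(x')}\,g\qquad\text{for some }g\in\partial m_k(x') .
\end{equation}
The vector $g$ is a convex combination of zero and the gradients of links with $j\le k$.
\item \emph{Later coordinates.} These gradients are orthogonal to $u_{s|l}$ for $l>k$. By Lemma~\ref{lem:flow}(a),
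\begin{equation}\label{eq:later}
 \xi_l(x')=\xi_l(x)\ge-\zeta,\qquad l>k .
\end{equation}
\item \emph{Coordinate $k$.} From $\norm h<1$ we get $\xi_k(x')\le4\sigma^{-2}+\sigma^{-1}\le1/4$. Thus $m_k(x')\ge G_k\lambda_{kk}(x')\ge G_k/4$. Only the links with $j=k$ contribute to $\ip g{u_{s|k}}$, so $|\ip g{u_{s|k}}|\le G_k/\sigma$. Now~\eqref{eq:h} gives the sharper estimate $|\xi_k(x')-\xi_k(x)|\le20\sigma^{-2}$. Consequently,
\begin{equation}\label{eq:mu}
 \mu:=\frac{m_k(x')}{G_k}\ge\lambda_{kk}(x')\ge\frac12-\frac{24}{\sigma^2}\ge\frac13 .
\end{equation}
\item \emph{Omitted links.} Let $j>k$. Suppose that $p$ of the indices $i,\dots,j$ are at most $k$ and the other $r$ exceed $k$, so that $1\le r\le j-k$. Split the average in~\eqref{eq:links} accordingly. For the first part, which is absent if $p=0$, use $\lambda_{ik}(x')\le\mu$. For the second use~\eqref{eq:later} and~\eqref{eq:mu}. This gives
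\begin{align*}
 \lambda_{ij}(x')
 &\le\gamma\sqrt{p+r}+\frac p{p+r}\bigl(\mu-\gamma\sqrt p\bigr)+\frac r{p+r}\Bigl(\mu+\frac{24}{\sigma^2}+\zeta\Bigr)\\
 &\le\mu+\frac{24}{\sigma^2}+\zeta+\gamma\,\frac{(p+r)^{3/2}-p^{3/2}}{p+r} .
\end{align*}
The last fraction is at most $3r/2$, and $\zeta+3\gamma r/2\le2\gamma r\le r\sigma^{-2}$. Therefore
\[
 \lambda_{ij}(x')\le\mu+\frac{25r}{\sigma^2}\le\mu(1+\beta r)\le\mu(1+\beta)^{j-k},
\]
that is, $G_j\lambda_{ij}(x')\le m_k(x')$.
\item \emph{Conclusion.} We have shown that $m(x')=m_k(x')$. Using the same $h$ in the definition of $F$ gives $F(x,t)\le F_k(x,t)$, so the two are equal. The lower estimate follows from~\eqref{eq:mu} and $D\le1$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}[Values]\label{lem:values}
Let $E=\frac12(\sigma/4)^{10}$. Then $F(c_s,0)=1$ and $F(0,0)\le2Ee^{10\beta n}$. If $(x,t)\in Q$ and $\xi_n(x)\le4\sigma^{-2}$, then $F(x,t)>E+2$.
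\end{lemma}

\begin{proof}
At $c_s$ every $\xi_k$ equals $1$. By~\eqref{eq:length} all links are nonpositive there, so $m(c_s)=F(c_s,0)=1$. At the origin,
\[
 \lambda_{ij}(0)\le\tfrac12(1+2\gamma j)\le\tfrac12(1+\beta)^j .
\]
Thus $m(0)\le(\sigma/4)(1+\beta)^n$, and $F(0,0)\le m(0)^{10}$ gives the second claim. Finally, Lemma~\ref{lem:chain} with $k=n$ yields $F(x,t)\ge2E(1-480\sigma^{-2})>E+2$.
\end{proof}

\subsection{Main lower bound}\label{sec:main}

The distance to the solution is $\sigma\sqrt n$, and~\eqref{eq:length} permits $n$ of order $\sigma^6$. Hence $L_1R$ can be of order $\sigma^4$ while the chain has length of order $\sigma^6$. This is the source of the exponent $3/2$.

\begin{theorem}[Lower bound on a known polytope]\label{thm:lower}
Assume~\eqref{eq:standing} and $q\ge2^{50}$, and let $n=\lfloor2^{-28}q\sqrt T\rfloor$. There are a polytope of dimension $O(q^6\log q)$ and a finite family of problems in $\mathcal C_\Delta$ on this polytope, all with $\nabla f(x^\ast)=0$, with the following property. For every randomized method making at most $n-1$ calls, some problem of the family has $f(\hat x)-f^\ast>\varepsilon$ with probability at least $9/10$.
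\end{theorem}

\begin{proof}
\leavevmode
\begin{itemize}
\item \emph{Parameters.} Set $\sigma^2=q/\sqrt T$. Since $T\le q$, we have $\sigma\ge q^{1/4}>1200$. Also $\sqrt n\le2^{-14}\sigma\sqrt T$. It follows that
\[
 \gamma\sqrt n\le\frac{600}{2^{14}}\cdot\frac Tq\le\frac12,\qquad
 2^{14}\norm{c_s}\le q,\qquad
 E\ge2^{-21}q^{5/2}\ge9q^2,\qquad
 10\beta n\le\frac T2 .
\]
By Lemmas~\ref{lem:smooth} and~\ref{lem:values}, Lemma~\ref{lem:member} applies for every word $s$, with $S=Q$, $K=2^{14}$ and $z^\ast=(c_s,0)$. The initial gap of the function~\eqref{eq:rescale} is at most
\[
 2\varepsilon e^{T/2}\le2\sqrt{\varepsilon\Delta}\le\Delta .
\]
So all these problems lie in $\mathcal C_\Delta$ and share one feasible set. The oracle for $f$ can be simulated from the oracle for $F$, and we work with the latter.
\item \emph{Auxiliary run.} Fix the random seed and choose $s$ uniformly. We may assume that there are exactly $n-1$ queries. Run the method, answering its $k$-th query with the value and gradient of $F_k$. Let $z^k=(x^k,t^k)$, $k<n$, be the queries, and let $z^n=(x^n,t^n)$ be the output.

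The point $z^k$ is determined by $s|(k-1)$. By Lemma~\ref{lem:flow}(b) and a union bound, with probability at least $1-n\sigma^2/b\ge9/10$,
\begin{equation}\label{eq:event}
 \xi_k(x^k)<2\sigma^{-2},\qquad k=1,\dots,n .
\end{equation}
\item \emph{True run.} Each $\xi_k$ is $\sigma^{-1}$-Lipschitz. Under~\eqref{eq:event}, Lemmas~\ref{lem:chain} and~\ref{lem:values} therefore give
\begin{equation}\label{eq:local}
 F=F_k\ \text{ on }Q\cap B(z^k,1/\sigma),\qquad F>E+2\ \text{ on }Q\cap B(z^n,1/\sigma).
\end{equation}
Both functions are differentiable, and $Q$ is convex with nonempty interior. Hence their values and gradients agree at $z^k$. By induction, the auxiliary run is the true run, and its output has error greater than $\varepsilon$ after rescaling. Averaging over the seed gives a single word $s$ for which this happens with probability at least $9/10$.\qedhere
\end{itemize}
\end{proof}

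\begin{remark}[Queries outside the feasible set]\label{rem:outside}
Let $\Gamma>0$ be a common Lipschitz constant on $Q$ of the finitely many functions $\phi=\chi\circ F_k$, over all $k$ and $s$. Define
\[
 \tilde\phi(z)=\min_{y\in Q}\bigl\{\phi(y)+2\sigma\Gamma\bigl(\norm{z-y}+\norm{z-y}^2\bigr)\bigr\} .
\]
This is a convex extension of $\phi|_Q$ to the whole space with the same minimum. It need not be differentiable on the boundary of $Q$. Comparing the optimal $y$ with $\Pi_Qz$ gives $2\sigma\Gamma\norm{y-\Pi_Qz}^2\le\Gamma\norm{y-\Pi_Qz}$, so $\norm{y-\Pi_Qz}\le1/(2\sigma)$.

Thus $\tilde\phi$ on $B(z,1/(2\sigma))$ is determined by $\phi$ on $Q\cap B(\Pi_Qz,1/\sigma)$, and $\tilde\phi(z)$ is at least the minimum of $\phi$ on the latter set. Apply~\eqref{eq:event} and~\eqref{eq:local} to the projections of the queries and of the output. Theorem~\ref{thm:lower} then holds for these extensions with unrestricted queries and output, even if the oracle returns the germ of the function at each query.
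\end{remark}

\begin{theorem}[Complexity under smoothness on the feasible set]\label{thm:main}
Under~\eqref{eq:standing},
\[
 1+\N(\mathcal C_\Delta)=\Theta\biggl(\sqrt{\frac{L_0R^2}\varepsilon}+L_1R\sqrt{\min\Bigl\{L_1R,\ \log\frac\Delta\varepsilon\Bigr\}}\biggr)
\]
with absolute constants. The second term is $(L_1R)^{3/2}$ for $\Delta=\infty$ and has order $L_1R$ for $\Delta=4\varepsilon$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the first term of the lower bound we use \citet[Appendix~B.1]{partI}: if $\varepsilon\le L_0R^2$, the deterministic complexity $N$ of unconstrained $(L_0,L_1)$-smooth convex problems with radius $R$ and initial gap at most $4\varepsilon$ satisfies
\begin{equation}\label{eq:classical}
 1+N\ge\frac1{12}\sqrt{\frac{L_0R^2}\varepsilon} .
\end{equation}
These problems belong to both $\mathcal C_\Delta$ and $\mathcal G$. For $q\ge2^{50}$, Theorem~\ref{thm:lower} gives $1+\N(\mathcal C_\Delta)\ge2^{-28}q\sqrt T$. For smaller $q$, the quantity $q\sqrt T$ is bounded by an absolute constant.
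\end{proof}

\section{Conclusion and open questions}\label{sec:conclusion}

The linear dependence on $L_1R$ known for unconstrained problems cannot be carried over to general feasible sets. Under~\eqref{eq:standing} and~\eqref{eq:solution}, with only the radius known, deterministic methods with feasible queries pay $(L_1R)^{3/2}$ when the smoothness inequality is assumed on the feasible set. They pay $L_1R\sqrt{\log(2+L_1R)}$ when it is assumed everywhere. We leave three questions.
\begin{itemize}
\item \emph{Standard feasible sets.} Theorem~\ref{thm:main} is a worst-case statement over $Q$. What is the complexity for functions that are smooth only on a ball, a cube or a simplex?
\item \emph{Dimension.} Our polytope has dimension $O(q^6\log q)$ and is defined by exponentially many points. Can the dimension be made proportional to the number of calls?
\item \emph{Infeasible queries under global smoothness.} The lower bound of Appendix~\ref{app:global} uses feasibility of the queries. We have not determined whether its logarithmic factor survives without this restriction.
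\end{itemize}

\appendix
\section{Auxiliary inequalities}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Let $y_t=y+t(z-y)$. By~\eqref{eq:class}, the function $t\mapsto\Lambda(y_t)$ is Lipschitz on $[0,1]$, and almost everywhere its derivative is at most $L_1\Lambda(y_t)\norm{z-y}$. Hence $\Lambda(y_t)\le\Lambda(y)e^{L_1\norm{z-y}}$ on $[0,1]$. Applying~\eqref{eq:class} again gives
\[
 \norm{\nabla f(y_t)-\nabla f(y)}\le t\Lambda(y)e^{L_1\norm{z-y}}\norm{z-y} .
\]
Integration proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
We prove that for all $y,z\in Q$
\begin{equation}\label{eq:sqrt}
 \ip{\nabla f(y)-\nabla f(z)}{y-z}\ge\frac4{L_1^2}\Bigl(\sqrt{\Lambda(y)}-\sqrt{\Lambda(z)}\Bigr)^2 .
\end{equation}
The lemma follows with $z=x^\ast$, because $\ip{\nabla f(x^\ast)}{y-x^\ast}\ge0$ and $\Lambda(x^\ast)\le2L_0\le\Lambda(y)/4$. By continuity it suffices to treat interior points $y,z$.
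\begin{itemize}
\item \emph{Mollification.} Let $f_\rho$ be a mollification of $f$ with small radius $\rho$, defined near $[z,y]$. Put $\Lambda_\rho=L_0+L_1\norm{\nabla f_\rho}$. By~\eqref{eq:class}, $\norm{\nabla^2f_\rho(x)}\le\sup_{B(x,2\rho)}\Lambda$. The gradient of $f$ is uniformly continuous near the segment, and $L_0>0$. So on the segment
\[
 0\preceq\nabla^2f_\rho\preceq\kappa_\rho\Lambda_\rho I,\qquad\text{where }\kappa_\rho\to1\text{ as }\rho\to0 .
\]
\item \emph{Integration.} Put $u=y-z$ and $H=\nabla^2f_\rho(z+tu)$. Since $H^2\preceq\kappa_\rho\Lambda_\rho H$, for almost every $t$
\[
 \Bigl(\frac d{dt}\sqrt{\Lambda_\rho(z+tu)}\Bigr)^2\le\frac{L_1^2\norm{Hu}^2}{4\Lambda_\rho(z+tu)}\le\frac{\kappa_\rho L_1^2}4\ip{Hu}u .
\]
Integrate over $[0,1]$, apply the Cauchy--Schwarz inequality on the left, and let $\rho\to0$. This gives~\eqref{eq:sqrt}.\qedhere
\end{itemize}
\end{proof}

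\begin{proof}[Proof of Lemma~\ref{lem:member}]
\leavevmode
\begin{itemize}
\item \emph{Composition.} The function $\phi=\chi\circ F$ is convex and has the majorant $\chi\circ M$ at every $z\in S$. It is therefore differentiable at these points, and by convexity its gradient is continuous on $S$. We have $\chi''\le1$, and $\chi''(M)\ne0$ only if $M\le3$. Hence at $z$
\[
 \nabla^2(\chi\circ M)=\chi'(M)\nabla^2M+\chi''(M)\nabla M\nabla M^\top\preceq\bigl(9K^2+K\norm{\nabla\phi(z)}\bigr)I .
\]
\item \emph{Lipschitz bound.} Take an open ball in $S$ on which $9K^2+K\norm{\nabla\phi}\le L$. Along every line in this ball, $\frac L2\norm\cdot^2-\phi$ has a nonnegative lower second symmetric derivative at every point. A continuous function of one variable with this property is convex \citep[Chapter~I, \S10]{zygmund}. Thus both $\phi$ and $\frac L2\norm\cdot^2-\phi$ are convex on the ball. The Hessians of the mollifications of $\phi$ lie between $0$ and $LI$, so $\nabla\phi$ is $L$-Lipschitz there.

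Covering a segment by small balls gives~\eqref{eq:class} with constants $(9K^2,K)$ in the interior of $S$. Continuity extends it to $S$.
\item \emph{Scaling.} The function~\eqref{eq:rescale} has constants $(9\varepsilon L_1^2/E,\,L_1)$, and $9\varepsilon L_1^2/E\le\varepsilon/R^2\le L_0$. The remaining claims follow from $\chi=\chi'=0$ on $(-\infty,1]$ and $r-2\le\chi(r)\le r$.\qedhere
\end{itemize}
\end{proof}

\section{Functions smooth on the whole space}\label{app:global}

This appendix determines $\N(\mathcal G)$. Queries are still required to be feasible.

\subsection{Lower bound: chain on a half-space}

Let $q$ exceed a sufficiently large absolute constant. For $i\ge1$ set
\[
 \delta=\frac{7\sqrt{\log q}}q,\qquad n=\Bigl\lfloor\frac{\log q}{8\delta}\Bigr\rfloor=\Bigl\lfloor\frac{q\sqrt{\log q}}{56}\Bigr\rfloor,\qquad
 \alpha_i=(1-\delta)^{i-1},\qquad H_i=\frac{\alpha_i}{\sqrt\delta} .
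\]
Since $1-\delta\ge e^{-2\delta}$, we have $H_n\ge\delta^{-1/2}q^{-1/4}=(q/(49\log q))^{1/4}$. For large $q$, therefore,
\begin{equation}\label{eq:heights}
 H_n\ge2,\qquad e^{H_n}>9q^2+2 .
\end{equation}
Let $\psi(r)=e^r$ for $r\le0$ and $\psi(r)=1+r$ for $r\ge0$. This function is convex, $\psi(r)\ge1+r$, and $0<\psi'\le\psi$. For $(x,t)\in\R^n\times\R$ define
\begin{align*}
 m_k(x,t)&=\max_{i\le k}\,e^{H_i}\psi(t+4H_i+\alpha_ix_i),\\
 F_k(x,t)&=\min_{h,\tau}\bigl\{m_k(x-h,t-\tau)+e^{\tau+\norm h^2/2}\bigr\},
\end{align*}
and again write $m=m_n$ and $F=F_n$. These functions are convex. On a sublevel set of the expression in braces, both $\tau+\norm h^2/2$ and $-\tau-h_1$ are bounded above, so the minimum is attained.

At an optimal pair put $(x',t')=(x-h,t-\tau)$ and $w=e^{\tau+\norm h^2/2}$. The optimality condition is $w\,(h,1)\in\partial m_k(x',t')$. The gradient of the $i$-th link is $(\alpha_ie_i,1)$ times a positive number that does not exceed the value of the link. Hence
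\begin{equation}\label{eq:global-opt}
 h\in\operatorname{conv}\{\alpha_1e_1,\dots,\alpha_ke_k\},\qquad w\le m_k(x',t') .
\end{equation}

\begin{lemma}[Properties of the chain]\label{lem:half}
\leavevmode
\begin{enumerate}
\item[(a)] Each $F_k$ has a $3$-majorant at every point of $\R^{n+1}$.
\item[(b)] The point $z^\ast=(-6\delta^{-1/2}(1,\dots,1),\,0)$ satisfies $F(z^\ast)\le1$ and $3\norm{z^\ast}\le q$.
\item[(c)] If $t\ge0$ and $x_l=0$ for all $l\ge k$, then $F$ and $F_k$ have the same value and gradient at $(x,t)$, and this value is at least $e^{H_k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\leavevmode
\begin{itemize}
\item \emph{Statement (a).} Take
\[
 M(\tilde x,\tilde t)=m_k(x',t')+\exp\bigl(\tilde t-t'+\norm{\tilde x-x'}^2/2\bigr).
\]
At $(x,t)$ we have $M\ge w$ and $\nabla M=w\,(h,1)$. Also $\nabla^2M\preceq3wI$, because $\norm h\le1$.
\item \emph{Statement (b).} The choice $h=0$, $\tau=-1$ gives $F(z^\ast)\le e^{1-H_n}+e^{-1}\le1$. Moreover,
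\[
 9\norm{z^\ast}^2=\frac{324n}\delta\le\frac{324}{392}\,q^2 .
\]
\item \emph{Statement (c).} Use the optimal pair for $F_k$, and put $r=t'+4H_k$. By~\eqref{eq:global-opt}, $x'_k\ge-\alpha_k$ and $x'_l=0$ for $l>k$. Every omitted link is thus at most $e^{H_{k+1}}\psi(r)$ at $(x',t')$.

Suppose first that $r\ge2H_k$. Since $\delta H_k\le1$, we have $(1-e^{-\delta H_k})(1+r)\ge\delta H_k^2=\alpha_k^2$. The $k$-th link then gives
\[
 m_k(x',t')\ge e^{H_k}(1+r-\alpha_k^2)\ge\max\bigl\{e^{H_{k+1}}\psi(r),\ e^{H_k}\bigr\} .
\]
Suppose next that $r<2H_k$. Here we use feasibility: $t\ge0$ implies $\tau\ge-t'>2H_k$. By~\eqref{eq:global-opt} and $H_k\ge2$,
\[
 m_k(x',t')\ge w>e^{2H_k}\ge e^{H_k}(1+2H_k)\ge\max\bigl\{e^{H_{k+1}}\psi(r),\ e^{H_k}\bigr\} .
\]
In both cases $m(x',t')=m_k(x',t')$, so $F(x,t)=F_k(x,t)\ge e^{H_k}$. The gradients agree because $F\ge F_k$ everywhere and both functions are differentiable.\qedhere
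\end{itemize}
\end{proof}

\subsection{Upper bound: variable momentum}

The following lemma adapts the ray argument of \citet[Lemma~3.2]{partI} to a constrained minimizer.

\begin{lemma}[Inequality under global smoothness]\label{lem:anchor-global}
If $(Q,f)\in\mathcal G$, $y\in Q$ and $\Lambda(y)\ge8L_0$, then
\[
 \ip{\nabla f(y)}{y-x^\ast}\ge\frac{\Lambda(y)}{3L_1^2}\log\frac{\Lambda(y)}{2L_0} .
\]
\end{lemma}

\begin{proof}
Put $g=\nabla f(y)$, $\rho=L_1^{-1}\log(\Lambda(y)/(2L_0))$ and $z=x^\ast+\rho g/\norm g$. By Lemma~\ref{lem:descent} on $\R^d$, the gradient norm at distance $r$ from $x^\ast$ is at most $2L_0e^{L_1r}/L_1$. Integrating gives $f(z)-f^\ast\le\Lambda(y)/L_1^2$. Since $f(y)\ge f^\ast$, convexity yields
\[
 \ip g{y-x^\ast}=\rho\norm g+\ip g{y-z}\ge\rho\norm g-\frac{\Lambda(y)}{L_1^2} .
\]
Add the inequality of Lemma~\ref{lem:anchor} and use $L_1\norm g\ge\frac78\Lambda(y)$.
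\end{proof}

\begin{lemma}[Number of iterations]\label{lem:global-count}
Set
\[
 W=\frac q{\sqrt{\log(2+q)}},\qquad\nu=\log\frac1{4L_0A},\qquad\vartheta(A)=\min\Bigl\{1,\ \frac{\max\{1,\nu\}}W\Bigr\} .
\]
With this choice and $\Delta=\infty$, Algorithm~\ref{alg:main} solves every problem of $\mathcal G$ in at most
\[
 20\sqrt{\frac{L_0R^2}\varepsilon}+39\,q\sqrt{\log(2+q)}+4
\]
oracle calls.
\end{lemma}

\begin{proof}
The output is correct by Lemma~\ref{lem:potential}. The quantity $\nu$ starts at $q$ and decreases. By~\eqref{eq:elementary}, a full iteration lowers it by at least $\theta/3$.
\begin{itemize}
\item \emph{Damped iterations.} By~\eqref{eq:damped}, $\log(\Lambda(y)/(2L_0))\ge\max\{1,\nu\}\ge W\theta$. Lemma~\ref{lem:anchor-global} and~\eqref{eq:drop} show that $V$ drops by at least $W/(24L_1^2)$. There are at most $24q^2/W$ such iterations.
\item \emph{Full iterations with $\theta<\vartheta(A)$.} As in Theorem~\ref{thm:upper}, there are at most $1+20\sqrt{L_0R^2/\varepsilon}$.
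\item \emph{Full iterations with $\theta=1$.} They start with $A\le1/(16L_0)$, and so with $\nu>0$. There are at most $1+3q$.
\item \emph{Remaining full iterations.} Those starting with $\nu\ge1$ satisfy $\nu^+\le\nu e^{-1/(3W)}$, so there are at most $1+3W\log q$ of them. For those starting with $\nu<1$, we have $1/W=\theta\le1/(4\sqrt{L_0A})$. Since $W\le q$, this implies $\nu\ge-2\log q$. There are at most $1+3W(1+2\log q)$ of them.
\end{itemize}
Add the counts, using $q^2/W=W\log(2+q)=q\sqrt{\log(2+q)}$ and $\log(2+q)\ge1$.
\end{proof}

\subsection{Final bound}

\begin{theorem}[Complexity under smoothness on the whole space]\label{thm:global}
For $L_1R\ge1$ and $\varepsilon\le L_0R^2$, the complexity of deterministic methods with feasible queries satisfies
\[
 1+\N(\mathcal G)=\Theta\Bigl(\sqrt{\frac{L_0R^2}\varepsilon}+L_1R\sqrt{\log(2+L_1R)}\Bigr).
\]
The second term is necessary already for problems on a half-space with $\nabla f(x^\ast)=0$.
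\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:global-count}, and the first term of the lower bound is~\eqref{eq:classical}. For the second term we may assume that $q$ is large.

Let $Q=\R^{2n}\times[0,\infty)$. Consider the functions $F(U^\top x,t)$, where $U$ has orthonormal columns $u_1,\dots,u_n\in\R^{2n}$. Statements~(a) and~(b) of Lemma~\ref{lem:half} are preserved by this embedding. Lemma~\ref{lem:member} with $S=\R^{2n+1}$, $K=3$ and $E=9q^2$ turns these functions into problems of $\mathcal G$ on $Q$ with zero gradient at the solution.

Take a deterministic method with $n-1$ queries, and regard its output as the $n$-th point. When the $k$-th point $(x^k,t^k)$ is announced, choose $u_k$ orthogonal to $x^1,\dots,x^k$ and to $u_1,\dots,u_{k-1}$. This is possible since $2k-1<2n$. Then $\ip{u_l}{x^k}=0$ for all $l\ge k$. By Lemma~\ref{lem:half}(c), the true answer at this point depends only on $u_1,\dots,u_k$, so the construction is consistent.

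At the output the value of the chain is at least $e^{H_n}$, which exceeds $E+2$ by~\eqref{eq:heights}. The error is therefore greater than $\varepsilon$, and
\[
 1+\N(\mathcal G)\ge1+n\ge\frac{q\sqrt{\log q}}{56} .\qedhere
\]
\end{proof}

\end{document}
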